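\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ep}{\epsilon}
\newcommand{\ka}{\kappa}
\newcommand{\db}{\bar\partial}
\newcommand{\cR}{\mathcal R_T}
\newcommand{\cD}{\mathcal D_T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\bC}{\mathbb C}
\newcommand{\bZ}{\mathbb Z}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Reachable deflections for the beam equation with fractional structural damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_N$ denote the Neumann Laplacian on $(0,\pi)$, and fix $T>0$, $\rho\in(0,2)$. We ask which shapes the beam
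$$u_{tt}+A_N^2u+\rho A_N^\al u_t=0$$
can be given at time $T$, starting from zero, by a control $u_x(0,\cdot)\in L^2(0,T)$. For $0<\al\le1/2$, classical interpolation theory gives a Sobolev space. For $1/2<\al<1$, we prove that the reachable deflections are exactly the mean zero functions whose even periodic continuation has an $H^1$ extension to complex $x$ with $\db$-derivative square integrable against an explicit weight. Away from the control they are Gevrey functions of order $1/(2\al-1)$, with radius proportional to the distance from the control.

In the same range, we characterize the reachable pairs (deflection, velocity) among those whose even continuations are analytic near $x=0$. We also show that the only polynomials reachable with zero velocity are the static deflections.
\end{abstract}

\section{Introduction}

Let $A_N=-\partial_x^2$ be the Neumann Laplacian on $(0,\pi)$, and let $\tilde A_N^\al$ be the extension of its spectral power to functions with non-homogeneous boundary values, introduced by Avdonin and Edward \cite{AE2}. For the whole paper we fix
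$$T>0,\qquad 0<\al<1,\qquad 0<\rho<2,$$
and we consider, for complex valued $f\in L^2(0,T)$, the system
\begin{eqnarray}
u_{tt}+u_{xxxx}+\rho\tilde A_N^\al u_t&=&0,\nonumber\\
u_x(0,t)&=&f(t),\label{beam}\\
u_{xxx}(0,t)=u_x(\pi,t)=u_{xxx}(\pi,t)&=&0,\nonumber\\
u(x,0)=u_t(x,0)&=&0.\nonumber
\end{eqnarray}
Well-posedness and null-controllability are proven in \cite{AE2}, with the two ends exchanged. Here we ask which final states the control can produce. Denote by $\cR$ the set of all pairs $(u(\cdot,T),u_t(\cdot,T))$, and by $\cD$ the set of all deflections $u(\cdot,T)$.

A wave packet suggests what to expect. At wave number $\sigma$ it travels with speed about $2\sigma$ and decays at the rate $\rho\sigma^{2\al}/2$. Over a path of length $\ell$, its amplitude is therefore multiplied by about $\exp(-\rho\ell\sigma^{2\al-1}/4)$. For $\al\le1/2$ this factor is bounded below. For $\al>1/2$ it should force a regularity strictly between smoothness and analyticity, which improves with the distance from the control. We identify that regularity exactly.

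\subsection{Main Results}

Let $X^p$ be the space of series $\sum_{n\ge1}u_n\cos nx$ with $\sum n^{2p}|u_n|^2<\infty$. Thus deflections and velocities are viewed as even, $2\pi$-periodic distributions of mean zero. Set
$$\beta=2\al-1,\qquad \ka=1-\beta .$$
The first theorem follows from classical results and is included for contrast.

\begin{thm}\label{sob}
If $0<\al\le1/2$, then $\cR=X^\al\times X^{\al-2}$.
\end{thm}

For $|\xi|\ge1$, $|\arg\xi|<\pi$, define
$$\theta(\xi)=\arcsin\big(\tfrac\rho2\xi^{-\ka}\big),\qquad \om(\xi)=\xi^2e^{-i\theta(\xi)},\qquad \la^\pm(\xi)=\pm i\xi^2e^{\pm i\theta(\xi)} .$$
The frequencies of the beam are $\la_n^\pm=\la^\pm(n)$, and $\om$ solves the dispersion relation $\xi^4-i\rho\om\xi^{2\al}=\om^2$ for waves $e^{i(\xi x-\om t)}$.

Now let $\al>1/2$. For large $\sigma$, the wave numbers with $\om(\xi)>0$ form a concave curve $\xi=\sigma+i\gamma(\sigma)$, where
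\begin{equation}\label{gam}
\gamma(\sigma)=\tfrac\rho4\sigma^\beta+O(\sigma^{3\beta-2});
\end{equation}
see Section \ref{curve}. We fix a large $\sigma_0$ and continue $\gamma$ linearly on $[0,\sigma_0]$, with $\gamma(0)=0$. Our weight is
$$\mu(\ell,y)=\big(1+\Phi(\ell,y)\big)^{1/2}e^{2\Phi(\ell,y)},\qquad \Phi(\ell,y)=\sup_{\sigma\ge0}\big(\ell\gamma(\sigma)-|y|\sigma\big).$$
Let $Q$ be the cylinder of points $z=x+iy$ with $x\in\mathbb R/2\pi\bZ$, $|y|<1$. Let $\ell_\pm(z)\in[0,2\pi)$ be congruent to $\pm x\,\mathrm{sgn}\,y$ modulo $2\pi$. These are the lengths of the direct and reflected paths from the control to $x$, in one order or the other. Hence $\ell_0=\min(\ell_+,\ell_-)$ is the distance from $x$ to $2\pi\bZ$. We write $\db=(\partial_x+i\partial_y)/2$, and double integrals are with respect to area.

\medskip
{\bf Definition.} For $j\in\{0,+,-\}$, the space $\cP_j$ consists of those $u\in X^{1/2}$ that are the trace on $y=0$ of some $U\in H^1(Q)$ with
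\begin{equation}\label{adm}
\iint_Q|\db U(z)|^2\,\mu(\ell_j(z),y)<\infty .
\end{equation}

Our main result is the following.

\begin{thm}\label{main}
If $1/2<\al<1$, then $\cD=\cP_0$.
\end{thm}

\begin{remark}
A bounded change in $\gamma$ does not change $\cP_j$, so the choice of $\sigma_0$ is immaterial. If $\al\le5/6$, then by \eqref{gam} one may replace $\Phi(\ell,y)$ by $\Psi_{\rho\ell/4}(y)$, where
$$\Psi_b(y)=\sup_{\sigma\ge0}(b\sigma^\beta-|y|\sigma)=\ka\beta^{\beta/\ka}b^{1/\ka}|y|^{-\beta/\ka}.$$
For $\al=3/4$ this is $\rho^2\ell^2/(64|y|)$.
\end{remark}

To express the result in real terms, put $M_k(b)=\Gamma(1+k/\beta)b^{-k/\beta}$. A bound $|u^{(k)}|\le CM_k(b)$ for all $k\geq 0$ is a Gevrey condition of order $1/\beta$, and we call $b$ its radius. Up to an arbitrarily small loss, the radius $\rho x/4$ is both necessary and sufficient.

\begin{thm}\label{gev}
Assume $1/2<\al<1$.

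A) If $u\in\cD$, $x_0\in(0,\pi]$ and $0<b<\rho x_0/4$, then in a neighborhood of $x_0$ the function $u$ is smooth and $|u^{(k)}|\le CM_k(b)$ for all $k$.

B) Let $u\in C^\infty[0,\pi]$ have mean zero, and let its odd derivatives vanish at $\pi$. If for some $\ep>0$ we have $|u^{(k)}(x)|\le CM_k(\rho x/4+\ep)$ for all $k$ and all $x\in[0,\pi]$, then $u\in\cD$.
\end{thm}

Suppose now that the velocity $v$ is also prescribed. We split the deflection along the two branches of the spectrum, $u=u^++u^-$, where $u^\pm$ has cosine coefficients
\begin{equation}\label{upm}
u_n^\pm=\pm\frac{v_n-\la_n^\mp u_n}{\la_n^+-\la_n^-}.
\end{equation}

\begin{thm}\label{state}
Assume $1/2<\al<1$.

A) Let $(u,v)\in X^0\times X^{-2}$, and suppose the even distributions $u,v$ are real analytic near $x=0$ (for instance, zero there). Then $(u,v)\in\cR$ if and only if $u^+\in\cP_+$ and $u^-\in\cP_-$.

B) Let $u$ be a polynomial on $[0,\pi]$ with mean zero. Then $u\in\cD$ if and only if $u$ is a polynomial in $(x-\pi)^2$. However, $(u,0)\in\cR$ if and only if $u$ is a multiple of the static deflection $(x-\pi)^2-\pi^2/3$.
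\end{thm}

Part B shows that regularity on $[0,\pi]$ and the boundary conditions at $\pi$ do not decide whether a pair is reachable. For $\al>1/2$ we do not give a description of all of $\cR$.

\begin{remark}
For the Dirichlet and moment controls of \cite{AE2}, placed at $x=0$, the modes are $\sin nx$ and the factor $n^2$ in \eqref{ode} below becomes $-n^3$ and $n$. Their reachable states are thus the derivatives, respectively the odd primitives, of the states in $\cR$, and our theorems transfer to them.
\end{remark}

After a review of earlier work, Section 2 sets up the moment problem and proves Theorem \ref{sob}. In Section 3 we prove a two-sided observability estimate and deduce Theorem \ref{main}. Sections 4 and 5 prove Theorems \ref{gev} and \ref{state}. Section 6 lists open questions, and the appendix contains two computations.

\subsection{Literature review}

Null-controllability with structural damping is proven in \cite{AEI} for distributed controls and in \cite{AE2} for boundary controls. For the case $\al=1$, for plates, and for coupled beams, see \cite{AE}, \cite{AE1}, \cite{ES}. The estimates in \cite{AEI}, \cite{AE2} derive from the window inequality of \cite{SAI}, which is \eqref{win} below. That inequality shows that states with coefficients $O(\exp(-\delta n^{2\al}))$ are reachable; for $\al>1/2$ such states are entire. In the other direction, Hansen \cite{H} obtained optimal Sobolev regularity for boundary control with fractional damping by means of Carleson measures. We know of no earlier result that closes the gap between these two kinds of inclusion when $1/2<\al<1$.

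For $\al<1/2$, Ingham-type inequalities are proven in \cite{E}. The connection between exact controllability and Carleson interpolation, which gives Theorem \ref{sob}, is developed in \cite{JP}. For $\al>1/2$ the frequencies are not an interpolating sequence, and that method no longer applies.

The closest analogue of Theorem \ref{main} concerns the heat equation on an interval. Following \cite{MRR}, \cite{DE}, \cite{HKT} and other works, Hartmann and Orsoni \cite{HO} identified its reachable space as the Bergman space of a square. For more general differential equations, \cite{ET} and \cite{LRR} give inclusions in terms of holomorphic functions. In our problem the damping is non-local, and reachable states need not be analytic.

Several of our tools come from elsewhere. Passing from a half-line to the interval by periodization is also used in \cite{HKT}. Measuring smoothness by the size of $\db U$, and the construction in Lemma \ref{ext}, are due to Dyn'kin \cite{Dy}. Weights built from a support function, and the use of Plancherel's theorem on supporting lines as in Lemma \ref{area}, come from Paley--Wiener theorems for bounded convex domains, see \cite{Ly}, \cite{LY}. The main new step is Proposition \ref{core}, which compares such a weighted norm with the boundary observation of the beam.

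\section{Frequency set and dispersion curve}

We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. The letters $c,C$ denote positive constants, and $\asymp$ denotes a two-sided inequality with such constants.

\subsection{Moment problem}

We test \eqref{beam} against $\cos nx$, using the integration by parts formula of \cite{AE2}. The mean of $u$ remains zero, and the weak solution is determined by
\begin{equation}\label{ode}
u_n''+\rho n^{2\al}u_n'+n^4u_n=-\tfrac2\pi n^2f,\qquad u_n(0)=u_n'(0)=0 .
\end{equation}
The characteristic roots are $\la_n^\pm$. They satisfy
$$|\la_n^\pm|=n^2,\qquad \Re\la_n^\pm=-\rho n^{2\al}/2,\qquad \la_n^+-\la_n^-=2in^2/m(n),$$
where $m(\xi)=1/\cos\theta(\xi)$ and $m(n)\asymp1$. Put $F(\la)=\int_0^Tf(T-t)e^{\la t}dt$. The final state $(u,v)$ is then given by
\begin{equation}\label{mom}
v_n-\la_n^\mp u_n=-\tfrac2\pi n^2F(\la_n^\pm),\qquad\mbox{that is,}\qquad u_n^\pm=\pm\tfrac i\pi m(n)F(\la_n^\pm).
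\end{equation}
For a finitely supported sequence $a$, let
$$w_a^\pm(t)=\sum a_nm(n)e^{\la^\pm(n)t}.$$
By \eqref{mom} and the Hahn--Banach theorem,
\begin{equation}\label{dual}
u\in\cD\iff \Big|\sum a_nu_n\Big|\le C\|w_a^+-w_a^-\|_{L^2(0,T)}\ \mbox{ for all }a.
\end{equation}

\subsection{Window estimate and proof of Theorem \ref{sob}}

We use the following theorem of \cite{SAI}, also stated in (\cite{AEI}, Theorem 3). Let $\Lambda$ be a separated subset of the left half-plane, and suppose each disc of radius $r\ge1$ centered in $\Lambda$ contains at most $C\sqrt r$ of its points. Then for every $\delta>0$, all finite sums $w=\sum_{\la\in\Lambda}c_\la e^{\la t}$ satisfy
\begin{equation}\label{win}
\sum|c_\la e^{\la\delta}|^2\le C_\delta\|w\|_{L^2(0,\delta)}^2 .
\end{equation}
The set $\Lambda=\{\la_n^\pm\}$ satisfies these hypotheses. If $w$ involves only indices $n\ge N$, the Cauchy--Schwarz inequality gives
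\begin{equation}\label{dec}
|w(t)|\le C_\delta e^{-\rho N^{2\al}t/8}\|w\|_{L^2(0,\delta)},\qquad t\ge2\delta .
\end{equation}

\begin{lemma}\label{basic}
A) $\|w\|\asymp\|w\|_{L^2(0,T)}$.

B) Given $L,\ep>0$, there is $N$ such that $\int_0^\infty|w|e^{Lt}dt\le\ep\|w\|$ whenever $w$ involves only indices $n\ge N$.

C) Every state with $u_n^\pm=O(e^{-cn})$ belongs to $\cR$.
\end{lemma}
Proof: Part A is immediate from \eqref{dec}. In part B, the integral over $(0,2\delta)$ is at most $e^{2\delta L}\sqrt{2\delta}\|w\|$. We choose $\delta$ small, and then $N$ large in \eqref{dec}.

For part C, recall from \cite{N} that the distance $\delta_\la$ in $L^2(0,\infty)$ from $e^{\la t}/\|e^{\la t}\|$ to the span of the other exponentials satisfies
$$\delta_\la^{-2}=\prod_{\la'\ne\la}\Big(1+\frac{4\Re\la\,\Re\la'}{|\la-\la'|^2}\Big).$$
Let $\la$ have index $n$. The factor with $\la'=\bar\la$ is bounded. If $\la'$ has index $l\ne n$, the fraction is at most $\rho^2(nl)^{2\al}(n^2-l^2)^{-2}\le\rho^2n^{2\beta}(n-l)^{-2}$. The product formula for $\sinh$ now gives
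\begin{equation}\label{bla}
\delta_\la\ge c\exp(-2\pi\rho n^\beta).
\end{equation}
Hence $|c_\la|\le Cn^\al\exp(2\pi\rho n^\beta)\|w\|_{L^2(0,T)}$. Since $\beta<1$, the Hahn--Banach theorem solves \eqref{mom} for exponentially decaying data. $\Box$

\medskip
{\bf Proof of Theorem \ref{sob}.} For $\beta\le0$, \eqref{bla} is Carleson's condition $\inf\delta_\la>0$. By the Shapiro--Shields theorem \cite{N}, $\{n^\al e^{\la_n^\pm t}\}$ is then a Riesz sequence in $L^2(0,\infty)$, and by Lemma \ref{basic}A also in $L^2(0,T)$. So $\{n^\al u_n^\pm\}$ ranges over all square summable sequences. Finally, $|u_n^+|^2+|u_n^-|^2\asymp|u_n|^2+n^{-4}|v_n|^2$. $\Box$

\subsection{Dispersion curve}\label{curve}

From now on $1/2<\al<1$, so $0<\beta,\ka<1$. We write $\xi=\sigma+i\tau$. Let $R\ge R_0$, with $R_0$ sufficiently large. On $\Sigma=\{|\xi|>R/2,\ |\arg\xi|<3\pi/4\}$,
\begin{equation}\label{asy}
\frac{\om(\xi)}{\xi^2},\quad\frac{\om'(\xi)}{2\xi},\quad m(\xi)\quad\mbox{are all }\ 1+O(|\xi|^{-\ka}).
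\end{equation}
The function
$$\vartheta(\xi)=\arg\om(\xi)=2\arg\xi-\Re\theta(\xi)$$
increases with $\arg\xi$ on each circle and is negative on the real axis. Also $\partial_\tau\vartheta\asymp1/\sigma$ for $|\tau|\le\sigma$. Set
$$V^\pm=\{\xi\in\Sigma:\ |\xi|>R,\ 0<\pm\vartheta(\xi)<\pi\}.$$
As a function of $\log\xi$ on a half-strip, $\log\om$ has derivative close to $2$, so it is univalent. Thus $\om$ maps $V^+$ and $V^-$ conformally into the upper and lower half-planes. By Rouch\'e's theorem, the images contain all points $\nu$ of these half-planes with $|\nu|>2R^2$.

With $t=\tau/\sigma$ and $\varepsilon=\sigma^{-\ka}$, the equation $\vartheta=0$ reads
$$2\arctan t=\Re\arcsin\big(\tfrac\rho2\varepsilon(1+it)^{-\ka}\big).$$
Its solution near the origin is an odd analytic function $t=\rho\varepsilon/4+O(\varepsilon^3)$. This proves \eqref{gam}, and shows that the expansion can be differentiated. We choose $\sigma_0$ so that $s_0:=\gamma(\sigma_0)/\sigma_0\le\tan(\pi/8)$ and
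\begin{equation}\label{der}
\gamma'\asymp\sigma^{-\ka},\qquad-\gamma''\asymp\sigma^{-1-\ka},\qquad\gamma-\sigma\gamma'\asymp\sigma^\beta,\qquad\sigma>\sigma_0 .
\end{equation}
Then $\gamma$ is concave on $[0,\infty)$, and $\gamma(\sigma)\le s_0\sigma$.

\section{Proof of Theorem \ref{main}}

Let $Q_+=Q\cap\{y>0\}$ and
$$W_a(z)=\sum a_ne^{inz},\qquad\|a\|_j^2=\iint_{Q_+}\frac{|W_a(z)|^2}{\mu(\ell_j(z),y)},\qquad j\in\{0,+,-\}.$$
Since $\mu$ is nondecreasing in $\ell$, we have $\|a\|_0\asymp\|a\|_++\|a\|_-$. The two branches are exchanged by conjugation:
\begin{equation}\label{conj}
\|a\|_+=\|\bar a\|_-,\qquad\|w_a^+\|=\|w_{\bar a}^-\| .
\end{equation}
The weights are bounded on $1/4<y<1/2$, so
\begin{equation}\label{coef}
|a_n|\le Ce^{n/2}\|a\|_j .
\end{equation}

\begin{thm}\label{obs}
(Two-sided observability estimate) Assume $1/2<\al<1$. For all finitely supported sequences $a$,
$$\|w_a^+-w_a^-\|_{L^2(0,T)}\asymp\|a\|_0 .$$
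\end{thm}

We will express both sides as area integrals over complex wave numbers, and compare the integrands.

\subsection{An area formula}

For use in Section 5, we allow $a$ to be supported on any finite set of positive real numbers, still denoted by $n$. Set
$$H(\xi)=\sum\frac{a_n}{\xi-n},\qquad I(a)^2=\int_0^\infty\!\!\int_0^\infty\frac{|W_a(-x+iy)|^2}{\mu(x,y)}\,dx\,dy .$$

\begin{lemma}\label{area}
A) If $a$ is supported on integers, then $I(a)\asymp\|a\|_-$.

B) There is a function $p:\bC\to[0,\pi/2]$ such that $I(a)^2\asymp\iint_{\bC}|H'|^2p$ for all $a$.

C) For $\xi=re^{i\phi}$ with $r$ large,
$$p(\xi)\asymp\max(\vartheta(\xi),0)\ \mbox{ if }|\phi|\le\tfrac\pi4,\qquad p(\xi)\ge\min(\tfrac\pi8,\tfrac{3\pi}2-\phi)\ \mbox{ if }\tfrac\pi4\le\phi\le\tfrac{7\pi}4 .$$
\end{lemma}
Proof: A) The part of $I(a)^2$ over $(0,2\pi)\times(0,1)$ equals $\|a\|_-^2$. The function $\Phi(\cdot,y)$ is convex and vanishes at $0$, so it is superadditive. Also $\Phi(x,y)\ge\sigma_0(s_0x-y)$. Hence
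$$\sum_{k\ge0}\frac1{\mu(x+2\pi k,y)}\le\frac C{\mu(x,y)}\quad(0<y<1),\qquad\int_0^\infty\frac{dx}{\mu(x,y)}\le Cy\quad(y\ge1).$$
For $y<1$ we now use the periodicity of $W_a$. For $y\ge1$ we use $|W_a|\le Ce^{-y}\|a\|_-$, which follows from \eqref{coef}.

B) For $s>0$ let $h(s)=\Phi(1,s)$, so that $\Phi(x,sx)=xh(s)$. With $\zeta=-(s+i)\xi$,
$$\int_0^\infty xW_a(-x+isx)e^{-\zeta x}dx=-\frac{H'(\xi)}{(s+i)^2},\qquad\Re\zeta=\tau-s\sigma>0 .$$
Let $k_s(\delta)=(\delta/(\delta+h(s)))^{1/2}$ for $\delta>0$, and $k_s(\delta)=0$ otherwise. We apply Plancherel's theorem on the line $\Re\zeta=h(s)+\delta$, multiply by $k_s(\delta)$, and integrate in $\delta$. The result is
\begin{multline*}
\iint_{\bC}|H'(\xi)|^2\,\frac{k_s(\tau-s\sigma-h(s))}{1+s^2}\\
=2\pi\int_0^\infty|W_a(-x+isx)|^2e^{-2xh(s)}\Big[\int_0^\infty\Big(\frac t{t+xh(s)}\Big)^{1/2}e^{-2t}dt\Big]x\,dx .
\end{multline*}
The bracket is $\asymp(1+xh(s))^{-1/2}$. Since $dx\,dy=x\,dx\,ds$, integration in $s$ proves part B, with
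\begin{equation}\label{p}
p(\xi)=\int_0^\infty k_s\big(\tau-s\sigma-h(s)\big)\frac{ds}{1+s^2}.
\end{equation}
Part C is proven in the appendix. $\Box$

\subsection{Comparison with the observation}

Errors will be measured in an auxiliary norm. Let $S=\{|\xi|>R,\ |\arg\xi|<\pi/8\}$, and let $\cB$ be the space of holomorphic functions in $L^2(S)$. For $a$ supported in $(R,\infty)$, put
$$\|a\|_S=\sup\Big\{\Big|\sum a_nB(n)\Big|:\ B\in\cB,\ \|B\|_{L^2(S)}\le1\Big\}.$$
This is finite, and $\|\bar a\|_S=\|a\|_S$.

\begin{prop}\label{core}
There are $R_0$ and $C$ such that the following hold for every $R\ge R_0$.

A) If $a$ is supported on a finite subset of $(R,\infty)$, then $I(a)\le C(\|w_a^-\|+\|a\|_S)$.

B) There is $N=N(R)>2R$ such that, if $a$ is finitely supported on the integers $n\ge N$, then
\begin{eqnarray}
\|w_a^\pm\|&\le&C\|a\|_\pm+CR^{-\ka/2}\|a\|_S,\label{i1}\\
\|a\|_S&\le&C(\|w_a^+\|+\|w_a^-\|),\label{i2}\\
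|\Re\langle w_a^+,w_a^-\rangle|&\le&CR^{-\ka}\|a\|_S^2.\label{i3}
\end{eqnarray}
\end{prop}
Proof: All constants in this proof are independent of $R$ and $a$.

\emph{Step 1: two error terms.} Choose $g\in\cB$ of norm $\|a\|_S$ such that $\sum a_nB(n)=\iint_SB\bar g$ for all $B\in\cB$. For $\xi$ outside the closure of $S$, we get $H'(\xi)=-\iint_S\overline{g(\eta)}(\xi-\eta)^{-2}$. The Beurling transform is an isometry of $L^2(\bC)$, so
\begin{equation}\label{beur}
\|H'\|_{L^2(\bC\setminus S)}\le\pi\|a\|_S .
\end{equation}
Next, define
$$G(\nu)=\sum\frac{a_nm(n)}{\nu-\om(n)},\qquad D(\xi)=\frac{\om'(\xi)}{m(\xi)}G(\om(\xi)),\qquad D_0(\xi)=H(\xi)-H(-\xi).$$
Then $E:=D-D_0=\sum a_nK(\cdot,n)$, where
$$K(\xi,\eta)=\frac{m(\eta)\,\om'(\xi)}{m(\xi)(\om(\xi)-\om(\eta))}-\frac{2\xi}{\xi^2-\eta^2}.$$
We claim that
\begin{equation}\label{K}
|K(\xi,\eta)|\le C\,\frac{|\xi|\,(|\xi|^{-\ka}+|\eta|^{-\ka})}{(|\xi|+|\eta|)^2},\qquad\xi\in\Sigma,\ \eta\in S.
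\end{equation}
If $|\xi-\eta|\ge|\eta|/10$, then $|\xi^2-\eta^2|\ge c(|\xi|+|\eta|)^2$, and \eqref{K} follows from \eqref{asy}. In the disc $|\xi-\eta|\le|\eta|/10$, the function $\om$ is univalent and the two poles of $K(\cdot,\eta)$ cancel. There \eqref{K} follows from the maximum principle.

Since $\ka<1$, \eqref{K} shows that $K(\xi,\cdot)\in\cB$, with norm at most $C|\xi|^{-\ka}$. Thus $|E(\xi)|\le C|\xi|^{-\ka}\|a\|_S$ on $\Sigma$. By Cauchy's estimate,
\begin{equation}\label{E}
\iint_{V^+\cup S}\big(|E'|^2+|E/\xi|^2\big)\le CR^{-2\ka}\|a\|_S^2 .
\end{equation}

\emph{Step 2: the observation as an area integral.} Since $\la^-=-i\om$, we have $G(\nu)=-i\int_0^\infty w_a^-(t)e^{i\nu t}dt$ wherever the integral converges absolutely. So $G$ belongs to the Hardy space of the upper half-plane $\bC_+$, and
\begin{equation}\label{LP}
\iint_{\bC_+}|G'|^2\Im\nu=\frac\pi2\|w_a^-\|^2,\qquad\iint_{\bC_+}\frac{|G|^2}{|\nu|}\le C\|w_a^-\|^2 .
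\end{equation}
The identity follows from Plancherel's theorem. The inequality holds because area divided by $|\nu|$ is a Carleson measure. Put $q=\sin\vartheta$ on $V^+$, and
$$J(D)^2=\iint_{V^+}\big(|D'|^2+|D/\xi|^2\big)q .$$
By \eqref{asy}, $|D'|^2+|D/\xi|^2\asymp|\xi|^4|G'(\om)|^2+|G(\om)|^2$. The substitution $\nu=\om(\xi)$ then gives
\begin{equation}\label{JD}
J(D)^2\asymp\iint_{\om(V^+)}\big(|G'|^2+|G/\nu|^2\big)\Im\nu .
\end{equation}
From \eqref{E}--\eqref{JD},
\begin{equation}\label{J0}
J(D_0)\le C\|w_a^-\|+CR^{-\ka}\|a\|_S .
\end{equation}

\emph{Step 3: part A.} We estimate $\iint|H'|^2p$. Outside $S$ we use \eqref{beur}. Inside $S$, Lemma \ref{area}C shows that $p\le Cq$ on $V^+$ and $p=0$ elsewhere. Also $H'(\xi)=D_0'(\xi)-H'(-\xi)$, with $-\xi\notin S$. Hence $I(a)\le CJ(D_0)+C\|a\|_S$, and \eqref{J0} gives part A.

\emph{Step 4: proof of \eqref{i1}.} By Lemma \ref{basic}B we can choose $N>2R$ so that
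\begin{equation}\label{low}
|G(\nu)|+|G'(\nu)|\le R^{-4}\|w_a^-\|,\qquad|\nu|\le5R^2 .
\end{equation}
The set $\bC_+\setminus\om(V^+)$ lies in $|\nu|\le2R^2$, so it contributes at most $CR^{-2}\|w_a^-\|^2$ to the first integral in \eqref{LP}. For $R_0$ large, it follows that
\begin{equation}\label{rev}
\|w_a^-\|\le CJ(D)\le CJ(D_0)+CR^{-\ka}\|a\|_S .
\end{equation}
Let $\tilde p=p$ on $S$ and $\tilde p=p+|\xi|^{-\ka}$ off $S$. We claim that
\begin{equation}\label{qp}
q(re^{i\phi})\le C\tilde p(re^{i\psi})\qquad\mbox{for }re^{i\phi}\in V^+,\ \phi\le\psi\le\phi+\pi .
\end{equation}
Here $0<\phi<5\pi/8$. If $\psi\le\pi/4$, we use $q\le\vartheta$, the monotonicity of $\vartheta$, and the first estimate of Lemma \ref{area}C. If $\psi\ge\pi/4$, we use the second estimate, together with $q\le1$ and
$$q\le\pi-\vartheta\le\pi-2\phi+Cr^{-\ka}\le2(\tfrac{3\pi}2-\psi)+Cr^{-\ka}.$$
This proves \eqref{qp}. Now for $\xi=re^{i\phi}\in V^+$,
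$$D_0'(\xi)=H'(\xi)+H'(-\xi),\qquad|D_0(\xi)/\xi|\le\int_\phi^{\phi+\pi}|H'(re^{i\psi})|\,d\psi .$$
By \eqref{qp}, the Cauchy--Schwarz inequality, Lemma \ref{area} and \eqref{beur},
$$J(D_0)^2\le C\iint_{|\xi|>R}|H'|^2\tilde p\le C\|a\|_-^2+CR^{-\ka}\|a\|_S^2 .$$
With \eqref{rev} and \eqref{conj}, this proves \eqref{i1}.

\emph{Step 5: proof of \eqref{i2}.} Let $B\in\cB$, $R<r<2R$ and $\pi/16<\phi<\pi/8$. In the region $\{|\xi|>r,\ |\arg\xi|<\phi\}$, both $B$ and $D_0$ are $O(1/|\xi|)$ at infinity. So the integral of $BD_0$ over its boundary equals $2\pi i\sum a_nB(n)$. Averaging over $r$ and $\phi$ gives
$$\|a\|_S\le C\|D_0/\xi\|_{L^2(Z)},\qquad Z=\{\xi\in S:\ |\arg\xi|>\pi/16\ \mbox{ or }\ |\xi|<2R\}.$$
Where $\arg\xi>\pi/16$, we have $\xi\in V^+$ and $q\ge c$, so \eqref{J0} applies. Where $\arg\xi<-\pi/16$, we apply \eqref{J0} to $\bar a$, which brings in $w_a^+$. Where $|\xi|<2R$, we use $D_0=D-E$ with \eqref{low} and \eqref{E}. Altogether,
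$$\|a\|_S\le C(\|w_a^+\|+\|w_a^-\|)+CR^{-\ka}\|a\|_S,$$
and the last term is absorbed for $R_0$ large.

\emph{Step 6: proof of \eqref{i3}.} Using $\la^+(\xi)+\la^-(\xi)=-\rho\xi^{2\al}$, we compute $2\Re\langle w_a^+,w_a^-\rangle=\sum a_n\bar a_lK_1(n,l)$, where
$$K_1(\xi,\eta)=\frac{\rho\,m(\xi)m(\eta)(\xi^{2\al}+\eta^{2\al})}{(\la^+(\xi)+\la^+(\eta))(\la^-(\xi)+\la^-(\eta))}.$$
On $S\times S$ this kernel is holomorphic and $O((|\xi|+|\eta|)^{-2-\ka})$. Its norm in $L^2(S\times S)$ is therefore at most $CR^{-\ka}$. Applying the definition of $\|\cdot\|_S$ in each variable gives \eqref{i3}. $\Box$

\medskip
{\bf Proof of Theorem \ref{obs}.} Fix $R$ large, and first let $a$ be supported in $n\ge N(R)$. By \eqref{i2} and \eqref{i3},
$$\|w_a^+-w_a^-\|\asymp\|w_a^+\|+\|w_a^-\| .$$
By \eqref{i1} and \eqref{i2}, the right side is at most $C\|a\|_0$. By Proposition \ref{core}A, Lemma \ref{area}A, \eqref{conj} and \eqref{i2}, it is at least $c\|a\|_0$. Lemma \ref{basic}A then replaces $(0,\infty)$ by $(0,T)$.

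For general $a$, both norms in the theorem dominate each individual $|a_n|$, by \eqref{win} and \eqref{coef}. So each is equivalent to $\sum_{n<N}|a_n|$ plus its value on the remaining part of $a$. $\Box$

\subsection{Duality}

Theorem \ref{main} follows from \eqref{dual}, Theorem \ref{obs} and the next lemma.

\begin{lemma}\label{pd}
A cosine series $u$ belongs to $\cP_j$ if and only if $|\sum a_nu_n|\le C\|a\|_j$ for all finitely supported sequences $a$.
\end{lemma}
Proof: Let $U$ be as in \eqref{adm}, and let $\chi\in C_0^\infty(-1,1)$ equal $1$ near $0$. The function $g=\db(\chi(y)U)$ satisfies, by Green's formula,
\begin{equation}\label{green}
\pi u_n=2i\iint_{Q_+}g\,e^{inz},\qquad\iint_{Q_+}|g|^2\mu(\ell_j,y)<\infty .
\end{equation}
The inequality follows.

Conversely, the inequality and the Hahn--Banach theorem provide $g$ satisfying \eqref{green}. Extend $g$ by zero to $Q$. Since $\mu\ge1$, we can write $g=\sum g_k(y)e^{ikx}$ in $L^2(Q)$. Solve $Y_k'+kY_k=-2ig_k$, with $Y_k(-1)=0$ for $k\ge0$ and $Y_k(1)=0$ for $k<0$. By Young's inequality, $Y=\sum Y_k(y)e^{ikx}$ lies in $H^1(Q)$, and $\db Y=g$. Moreover $Y_k(0)=0$ for $k\ge0$, and
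$$Y_{-n}(0)=2i\int_0^1e^{-ny}g_{-n}(y)\,dy=u_n/2 .$$
So $U(z)=Y(z)+Y(-z)$ has trace $u$. It satisfies \eqref{adm} because $\ell_j(-z)=\ell_j(z)$. $\Box$

\section{Proof of Theorem \ref{gev}}

For $k\ge1$, the function $y^{-k}e^{-\Psi_b(y)}$ on $y>0$ is largest at the point $y_k$ where $\Psi_b(y_k)=\ka k/\beta$. Explicitly, $y_k=k(k/(b\beta))^{-1/\beta}$. Stirling's formula gives, uniformly in $b$ and $k$,
\begin{equation}\label{stir}
M_k(b)\,y_k^k/k!\asymp e^{-\ka k/\beta}=e^{-\Psi_b(y_k)} .
\end{equation}
The following version of Dyn'kin's construction is proven in the appendix.

\begin{lemma}\label{ext}
Let $b$ be a positive Lipschitz function on a compact interval $\mathcal I$, and suppose $|u^{(k)}(x)|\le CM_k(b(x))$ there for all $k$. Then $u$ has a Lipschitz extension $U$ to $\mathcal I\times[-1,1]$ with
$$|\db U|\le C|y|^{-C}\exp(-\Psi_{b(x)}(y)).$$
If $u$ is constant near $x$, then $U(x+iy)=u(x)$ for all $y$.
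\end{lemma}

Proof of part A: Let $U$ be given by Theorem \ref{main}, and choose $b<b'<\rho x_0/4$. By \eqref{gam}, $\Phi(\ell_0,y)\ge\Psi_{b'}(y)-C$ on a small disc $O$ centered at $x_0$. On $O$, the function $U$ differs from the Cauchy transform of $\db U|_O$ by a holomorphic function. So $u(x)$ differs from $\frac1\pi\iint_O\db U(z)(x-z)^{-1}$ by an analytic function. By \eqref{adm} we may differentiate under the integral. Using \eqref{stir}, we get near $x_0$
$$|u^{(k)}|\le C^{k+1}k!+Ck!\sup_{y>0}y^{-k-1}e^{-\Psi_{b'}(y)}\le C^{k+1}k!+CM_{k+1}(b')\le C'M_k(b).$$

Proof of part B: The even reflection of $u$ about $\pi$ is smooth on $[0,2\pi]$. We apply Lemma \ref{ext} to it, with $b=\rho\ell_0/4+\ep$. By \eqref{gam}, $\Phi(\ell_0,y)\le\Psi_{b-\ep/2}(y)+C$, so $|\db U|^2\mu(\ell_0,y)$ is bounded. To make $U$ periodic, replace it by
$$u(0)+\min(1,\ell_0/|y|)\,(U-u(0)).$$
This changes $U$ only where $\ell_0\le|y|$, and there $\mu=1$ and $U-u(0)=O(|y|)$. The new function is thus Lipschitz, satisfies \eqref{adm}, and equals $u(0)$ on $x=0$ and $x=2\pi$. Hence $u\in\cP_0=\cD$. $\Box$

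\section{Proof of Theorem \ref{state}}

In this section $R=R_0$ and $L$ is a large constant. We write $\xi(\nu)\in V^-$ for the inverse of $\om$ on the half-plane $\Pi=\{\Im\nu<-L\}$.

\subsection{States analytic near the control}

We begin with two observations. First, let $B$ be holomorphic in $S$ and either bounded or square integrable. For a large integer $N$, $0<x<2\pi$ and $y>0$,
$$\sum_{n\ge N}B(n)e^{inz}=\int\frac{B(\xi)e^{i\xi z}}{e^{2\pi i\xi}-1}\,d\xi,$$
where the contour is the boundary of $\{|\xi|>N-1/2,\ |\arg\xi|<\pi/16\}$. The integral converges locally uniformly in a complex neighborhood of $(0,2\pi)$. So $\sum_{n>R} B(n)\cos nx$ is analytic off $2\pi\bZ$. Up to trigonometric polynomials, \eqref{upm} expresses $u^\pm$ through convolutions of $u$ and $v$ with such kernels. By Hadamard's multiplication theorem, these convolutions do not enlarge the analytic singular support. Hence, under the hypothesis of part A, $u^+$ and $u^-$ are analytic near $0$.

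Second, extensions can be glued. The weights are bounded away from $y=0$, so it suffices to construct $U$ in a thin strip. Apply Lemma \ref{ext}, with $b$ a large constant, to a cutoff function of Gevrey order in $(1,1/\beta)$. For any small $\ep$, we get a Lipschitz function $\Xi$ on $Q$, equal to $1$ for $\ell_0<\ep$ and to $0$ for $\ell_0>2\ep$, with $|\db\Xi|^2\mu(2\pi,y)$ bounded. Suppose $U_1,U_2$ are $H^1$ extensions of the same function, satisfying \eqref{adm} over $\ell_0<3\ep$ and $\ell_0>\ep/2$ respectively. Then $\Xi U_1+(1-\Xi)U_2$ is an extension satisfying \eqref{adm} on the whole strip.

\medskip
\emph{Necessity.} Let $(u,v)\in\cR$. By \eqref{mom} and \eqref{i1},
$$\Big|\sum a_nu_n^\pm\Big|\le C\|w_a^\pm\|\le C(\|a\|_\pm+\|a\|_S)$$
for $a$ supported in $n\ge N(R)$. By the Hahn--Banach theorem and Lemma \ref{pd}, there are $\varphi\in\cP_\pm$ and $B\in\cB$ with $u_n^\pm=\varphi_n+B(n)$ for $n\ge N(R)$. So $u^\pm-\varphi$ is analytic off $2\pi\bZ$, while $u^\pm$ is analytic near $0$. Gluing gives $u^\pm\in\cP_\pm$.

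\medskip
\emph{Sufficiency.} By linearity and conjugation, it is enough to reach the state whose components are $0$ and $u^-$. By gluing, $u^-$ has an extension satisfying \eqref{adm} that is holomorphic for $|x|<\ep$, $|y|<\delta$, where $\delta\le\ep/2$. Use \eqref{green} with $\chi$ supported in $(-\delta,\delta)$, and set
$$F_1(\xi)=\frac{2i}\pi\int_0^\delta\!\int_{-2\pi+\ep}^{-\ep}g(z)e^{i\xi z}\,dx\,dy .$$
For $|x|<\ep$, the function $g$ vanishes near $y=0$. Thus $F_1$ is entire, and
\begin{equation}\label{F1}
u_n^-=F_1(n)+O(e^{-cn}),\qquad|F_1(\xi)|\le Ce^{-\ep|\tau|/2}\ \mbox{ for }-\tfrac{3\pi}4\le\arg\xi\le0 .
\end{equation}
For any $a$ finitely supported in $(R,\infty)$, Proposition \ref{core}A gives
$$\Big|\sum a_nF_1(n)\Big|\le CI(a)\le C(\|w_a^-\|+\|a\|_S).$$
By the Hahn--Banach theorem, $F_1=m\cdot(F_2\circ\om)+B$ on $(R,\infty)$, with $F_2$ in the Hardy space of the lower half-plane and $B\in\cB$. The identity continues analytically to $S\cap V^-$.

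We claim that $\Theta(\nu)=(F_1/m)(\xi(\nu))$ lies in the Hardy space $H^2(\Pi)$. For $\arg\nu\le-\pi/8$, \eqref{F1} gives $|\Theta|\le C\exp(-c|\nu|^{1/2})$. For $\arg\nu>-\pi/8$, we have $\Theta(\nu)=F_2(\nu)+(B/m)(\xi(\nu))$, and the mean value inequality gives
$$|B(\xi(\nu))|^2\le\frac Cr\iint_{\{\eta\in S:\ r/4<|\eta|^2<4r\}}|B|^2,\qquad r=\Re\nu .$$
The right side is integrable in $r$. So the $L^2$ norms of $\Theta$ on horizontal lines are bounded, as claimed.

By the Paley--Wiener theorem, $\Theta(\nu)=\int_0^\infty\phi(t)e^{-i\nu t}dt$ with $e^{-Lt}\phi\in L^2(0,\infty)$. For large $n$,
$$m(n)\int_0^\infty\phi\,e^{\la_n^-t}dt=F_1(n),\qquad\int_0^\infty\phi\,e^{\la_n^+t}dt=\Theta\big(-\overline{\om(n)}\big)=O(e^{-cn}).$$
Restricting these integrals to $(0,T)$ changes them by $O(\exp(-cn^{2\al}))$, and $2\al>1$. So the control $f(T-t)=i\pi\phi(t)$ reaches the desired state up to coefficients $O(e^{-cn})$. Lemma \ref{basic}C removes this error. $\Box$

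\subsection{Polynomials}

If a polynomial lies in $\cD$, its even periodic continuation is smooth at $\pi$ by Theorem \ref{gev}A. So it is a polynomial in $(x-\pi)^2$. The converse follows from Theorem \ref{gev}B. For such $u$, integration by parts gives $n^2u_n=P(n^{-2})$, with $P$ a polynomial. By \eqref{mom} and $\la_n^+\la_n^-=n^4$, a control reaches $(u,0)$ exactly when
\begin{equation}\label{poly}
\tfrac2\pi\la_n^\pm F(\la_n^\pm)=P(n^{-2}),\qquad n\ge1 .
\end{equation}
Since $4\sum n^{-2}\cos nx=(x-\pi)^2-\pi^2/3$ on $[0,\pi]$, we must show that \eqref{poly} is solvable if and only if $P$ is constant.

For $w=\sum c_\la e^{\la t}$, \eqref{dec} gives $|\sum c_\la/\la|=|\int_0^\infty w\,dt|\le C\|w\|_{L^2(0,T)}$. So \eqref{poly} is solvable for constant $P$.

Conversely, suppose \eqref{poly} holds. Taking real and imaginary parts, we may assume $f$ and $P$ are real. The function
$$\Omega(\nu)=\tfrac2\pi F(-i\nu)-\frac{P(\xi(\nu)^{-2})}{-i\nu}$$
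is bounded and holomorphic in $\Pi$, and vanishes at $\om(n)$ for large $n$. At $\nu=-ir$, with $r$ large, each zero with $r\le n^2\le4r$ has a Blaschke factor of modulus at most $1-cr^{\al-1}$. There are at least $c\sqrt r$ such zeros, so
$$|\Omega(-ir)|\le C\exp(-cr^{\al-1/2}).$$
As $F(-r)$ is real, $\Im P(\xi^{-2})$ at $\xi=\xi(-ir)$ decays faster than every power of $r$.

On the other hand, $|\xi|^2\asymp r$ and $\arg\xi^2=-\pi/2+\Re\theta(\xi)$, with $\Re\theta(\xi)\asymp r^{\al-1}$. Hence $|\Im\xi^{-2k}|\ge cr^{-k+\al-1}$ for each fixed $k\ge1$ and large $r$. If $k\geq1$ were the lowest degree of a nonconstant term of $P$, the higher terms would be $O(r^{-k-1})$ and could not cancel it. So $P$ is constant. $\Box$

\section{Conclusion}

For $0<\rho<2$ and every $T>0$, we have shown the following.

1- The reachable space is a Sobolev space for $0<\al\le1/2$. For $1/2<\al<1$, the reachable deflections form the space $\cP_0$, which is determined by the dispersion curve and the distance from the control.

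2- For $1/2<\al<1$, the same weight along the direct and reflected paths characterizes the reachable states that are analytic near the control.

Some questions remain open.

A) Which relations between deflection and velocity at $x=0$ complete the description of $\cR$? Theorem \ref{state}B settles only the case of polynomials with zero velocity.

B) What is the analogue of Theorem \ref{main} for the plates studied in \cite{AE1}? Our proof relies on having a single complex wave number.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{area}C:} Put $s=\tan\psi$ in \eqref{p}. Since $h(s)=0$ for $s\ge s_0$, the integrand equals $1$ when $\pi/8<\psi<\pi/2$ and $\sin(\phi-\psi)>0$. So $p(re^{i\phi})$ is at least the length of $(\pi/8,\pi/2)\cap(\phi-\pi,\phi)$. This gives the second estimate.

Now let $|\tau|\le\sigma$, with $\sigma$ large, and put $d=\tau-\gamma(\sigma)$. Since $\partial_\tau\vartheta\asymp1/\sigma$, we must show that $p\asymp\max(d,0)/\sigma$. Write
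$$\tau-s\sigma-h(s)=d-e(s),\qquad e(s)=h(s)+s\sigma-\gamma(\sigma).$$
The function $e$ is convex and nonnegative, and it vanishes at $s_*=\gamma'(\sigma)$. In particular $p=0$ if $d\le0$. On $[s_*/2,2s_*]$, the supremum defining $h(s)$ is attained at a point comparable to $\sigma$. There \eqref{der} gives
$$h\asymp\sigma^\beta,\qquad h''\asymp\sigma^{1+\ka},\qquad e(s)\asymp\sigma^{1+\ka}(s-s_*)^2 .$$
By convexity, $e\ge c_0\sigma^\beta$ outside this interval, for some $c_0>0$.

Suppose $0<d\le c_0\sigma^\beta$. The sets $\{e<d\}$ and $\{e<d/2\}$ are intervals of length $\asymp(d\sigma^{-1-\ka})^{1/2}$. The integrand of \eqref{p} is at most $C(d\sigma^{-\beta})^{1/2}$ on the first, and at least $c(d\sigma^{-\beta})^{1/2}$ on the second. Since $\beta+\ka=1$, we get $p\asymp d/\sigma$.

Suppose $d>c_0\sigma^\beta$. The integrand vanishes for $s\ge\tau/\sigma$, so $p\le\tau/\sigma\le Cd/\sigma$. Since $h$ is nonincreasing, on $[s_*,s_*+d/(2\sigma)]$ we have $e\le d/2$ and $h\le h(s_*)\le Cd$. The integrand is bounded below there, so $p\ge cd/\sigma$. $\Box$

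\medskip
\noindent{\bf Proof of Lemma \ref{ext}:} Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $k_*(x,y)=\beta\Psi_{b(x)}(y)/\ka$, $\chi_0=1$, and $\chi_k=\chi(k_*-k)$ for $k\ge1$. For $y\ne0$, define
$$U=\sum_{k\ge0}\chi_k\,u^{(k)}(x)\frac{(iy)^k}{k!}.$$
Then
$$2\db U=\sum_{k\ge0}\Big((\chi_k-\chi_{k+1})u^{(k+1)}+2(\db\chi_k)u^{(k)}\Big)\frac{(iy)^k}{k!}.$$
For $k\geq1$ we have $|y|\le y_k$ on the support of $\chi_k$. There $M_k(b)|y|^k/k!\le Ce^{-\ka k/\beta}$, by \eqref{stir}. Also $M_{k+1}(b)\le C(1+k)^{1/\beta}M_k(b)$ and $k_*+|\nabla k_*|\le C|y|^{-C}$.

Only indices with $k_*-2\le k\le k_*$ contribute to $\db U$, which gives the stated bound. The same estimates show that $U$ and $\partial_xU$ are bounded, and that $U\to u$ as $y\to0$. Hence $U$ is Lipschitz. The last assertion is clear from the formula for $U$. $\Box$

\end{document}
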